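# Approximate solvability of nonconvex monotonic mixed variational inequalities on conormal sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonconvex monotonic mixed variational inequality may have no solution. We ask how small the ratio between the cost of a feasible point and the cost of the best reply to it can be made. We assume that the feasible set is a closed conormal subset of a box $[0,v]\subset\mathbb R^n$, that the mapping $F$ is continuous, non-negative and increasing, and that the function $g$ is continuous, increasing and separable, with $g(0)=0$. Then the ratio $n$ is always attainable, and this is sharp. If moreover $F(tx)\ge t^dF(x)$ and $g(tx)\le t^\sigma g(x)$ for $t\in[0,1]$, where $d>0$ and $0<\sigma\le1$, the worst-case ratio is $n^{d/(d+\sigma)}$ up to a factor $O(\log n)$. No logarithm is needed for polynomial mappings with non-negative coefficients, or for $d<1$. For $d<1$ and positive $F$, an algorithm attains this order with a number of subproblems logarithmic in the range of the costs. For every rational $d>1$, attaining any prescribed ratio is PPAD-hard.

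**Keywords:** Mixed variational inequality, monotonic optimization, conormal set, approximate solution, max-stable distribution

**MSC Classification:** 47J20, 90C26, 90C33, 68Q17

## 1 Introduction

Vectors are compared coordinate by coordinate, and $x\vee y$ is their coordinatewise maximum. We write $x>0$ when all coordinates of $x$ are positive. A mapping is increasing if it preserves the order $\le$. Given $v>0$ in $\mathbb R^n$, a nonempty closed set $C\subset[0,v]$, and increasing mappings $F:[0,v]\to\mathbb R^n_+$ and $g:[0,v]\to\mathbb R_+$, we consider the monotonic mixed variational inequality

$$\text{Find } x^*\in C \text{ such that } \langle F(x^*),y-x^*\rangle+g(y)-g(x^*)\ge0\quad\forall y\in C. \tag{MVI}$$

Thang, Le and Thuy [1] treated this problem by the monotonic optimization of Tuy [2], for sets $C=\{x\mid r(x)\le0\le h(x)\}$ with $r$ and $h$ increasing. Their reformulation rests on the two increasing functions

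$$q(x):=\langle F(x),x\rangle+g(x),\qquad p(x):=\inf\{\langle F(x),y\rangle+g(y)\mid y\in C\}.$$

On $C$ we have $0\le p\le q$, and the solutions are the points where $p=q$. The existence of such a point is an assumption in [1], and it can fail when $C$ or $g$ is not convex. Since $p$ and $q$ are non-negative, there is a scale-free way to ask how badly it can fail. Call $x\in C$ an **$\alpha$-solution** if

$$q(x)\le\alpha\,p(x).$$

*For which $\alpha$ does the order structure guarantee an $\alpha$-solution, without any convexity?*

Earlier work on nonconvex mixed variational inequalities relies on generalized convexity and monotonicity, or on special concave structure (see [3, 4]). Approximate equilibria of nonconvex economies go back to Starr [5], whose errors are additive and depend on the size of the nonconvexities. The closest multiplicative results that we know concern weighted congestion games (see [6] and the references therein). There the cost of a resource depends only on its own load, a deviating player accounts for her own effect, and the factors depend on the degree or on the number of players. On convex sets, variational inequalities with a Minty solution can be solved in polynomial time [7]. Relative approximation of bimatrix games is PPAD-hard for signed payoffs [8], and for well-supported equilibria with non-negative payoffs and a small constant error [9]. We know of no earlier bound on $\alpha$ for nonconvex (MVI).

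We answer the question when only the covering constraint $h(x)\ge0$ is present, the data are continuous, and $g$ is separable with $g(0)=0$. Without the restriction on the constraints, the continuity of $F$, or the separability of $g$, no bound exists even for $n=2$. Our results are as follows.

1. An $n$-solution always exists, and $n$ cannot be lowered (Theorem 3).
2. Suppose that $F$ grows with degree at most $d$, and $g$ with degree at least $\sigma\in(0,1]$. Then the optimal exponent of $n$ is $d/(d+\sigma)$ (Theorem 6 and Proposition 8). The two bounds differ by less than a logarithm. They agree up to constants for polynomial mappings with non-negative coefficients (Theorem 7), and for $d<1$.
3. For $d<1$ and $F>0$, the optimal order is attained constructively, by solving logarithmically many of the subproblems that define $p$ (Theorem 10). For rational $d>1$, every factor is PPAD-hard, even when $C$ is convex and $g=0$ (Theorem 11).

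For instance, the worst-case factor has order $\sqrt n$ for affine $F$ and convex $g$, and order $n^{2/3}$ when square-root costs are allowed.

The main difficulty is that a mixture of best replies must be rounded to a point of $C$, and an arbitrary increasing mapping may react badly to rounding. We use a coordinatewise maximum of randomly scaled best replies, modelled on de Haan's representation of max-stable processes [10]. Every increasing function of the permitted growth is concentrated at this random point.

Section 2 contains the existence theorems and the lower bounds. The algorithm and the hardness result are given in Section 3, and two applications in Section 4.

## 2 Existence of approximate solutions

**Definition 1** (see [2]) *A set $C\subset[0,v]$ is conormal if $y\in C$ and $y\le x\le v$ imply $x\in C$.*

The following conditions are in force from now on.

(B1) $C$ is a nonempty closed conormal subset of $[0,v]$.

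(B2) $F:[0,v]\to\mathbb R^n_+$ is continuous and increasing.

(B3) $g(x)=\sum_i g_i(x_i)$, where each $g_i$ is continuous and increasing, and $g_i(0)=0$.

Where stated, we add a growth condition with parameters $d>0$ and $\sigma\in(0,1]$.

(B4) $F(tx)\ge t^dF(x)$ and $g(tx)\le t^\sigma g(x)$ for all $x\in[0,v]$ and $t\in[0,1]$.

Polynomials of degree at most $d$ with non-negative coefficients satisfy the first inequality. Convex functions $g$ satisfy the second with $\sigma=1$, while $\sigma<1$ allows economies of scale. By (B2) and (B4), for $x,x'\in[0,v]$ and $\kappa\ge1$,

$$x\le\kappa x'\ \Longrightarrow\ F(x)\le\kappa^dF(x'). \tag{1}$$

For $c\in\mathbb R^n_+$ we put

$$\ell_i(c,s):=c_is+g_i(s),\qquad \ell(c,y):=\sum_i\ell_i(c,y_i),\qquad \pi(c):=\min_{y\in C}\ell(c,y),$$

and denote the set of minimizers by $S(c)$. Thus $q(x)=\ell(F(x),x)$ and $p(x)=\pi(F(x))$. The function $\pi$ is continuous because $C$ is compact. For $c>0$ and $\lambda\ge0$, let

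$$W_i(c,\lambda):=\max\{s\in[0,v_i]\mid \ell_i(c,s)\le\lambda\},\qquad w(c):=W(c,\pi(c)).$$

**Lemma 2** *Let $c,c'>0$, $\lambda\ge0$ and $\kappa\ge1$.*

(i) *$\ell(c,y\vee y')\le\ell(c,y)+\ell(c,y')$. Under (B4), $\ell_i(c,ts)\le t^\sigma\ell_i(c,s)$ for $t\in[0,1]$.*

(ii) *If $c'\le\kappa c$, then $\ell(c',y)\le\kappa\ell(c,y)$, $\pi(c')\le\kappa\pi(c)$ and $W(c,\lambda)\le\kappa W(c',\lambda)$.*

(iii) *$W$ and $w$ are continuous, $\ell(c,W(c,\lambda))\le n\lambda$, and $y\le w(c)$ for all $y\in S(c)$.*

*Proof* Assertion (i) follows from separability, non-negativity and $t\le t^\sigma$. The first two inequalities in (ii) hold because $g\ge0$. For the third, let $s=W_i(c,\lambda)$. Then $\ell_i(c',s/\kappa)\le\ell_i(c,s)\le\lambda$.

The function $\ell_i(c,\cdot)$ is strictly increasing. Hence $W_i(c,\lambda)$ is the unique root in $[0,v_i]$ of $\ell_i(c,s)=\min\{\lambda,\ell_i(c,v_i)\}$, and it depends continuously on $(c,\lambda)$. The bound $n\lambda$ is immediate. Finally, $y\in S(c)$ implies $\ell_i(c,y_i)\le\pi(c)$ for every $i$. □

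In all existence proofs we may assume that $F(0)>0$. Indeed, adding $\varepsilon>0$ to every $F_i$ preserves the hypotheses. As $\varepsilon\to0$, any cluster point of $\alpha$-solutions of the perturbed problems is an $\alpha$-solution of (MVI).

### 2.1 Arbitrary growth

**Theorem 3** *Under (B1)–(B3), problem (MVI) has an $n$-solution. For every $n$, some such problem has no $\alpha$-solution with $\alpha<n$.*

*Proof* By Brouwer's theorem there is $x\in[0,v]$ with $x=w(F(x))$. By Lemma 2(iii), $x$ dominates a point of $C$, so $x\in C$, and $q(x)\le np(x)$.

For the second claim take $g=0$, $F_j(x)=x_j^n$, and

$$C_n:=\{x\in[0,1]^n\mid \max_jx_j\ge1\}. \tag{2}$$

Let $x\in C_n$ and $t=\min_jx_j$. Then $p(x)=t^n$ and $q(x)\ge1+(n-1)t^{n+1}$. If $t=0$, then $x$ is not an $\alpha$-solution for any $\alpha$. Otherwise $t^{-n}\ge1+n(1-t)$ gives $q(x)/p(x)\ge t^{-n}+(n-1)t\ge n$. □

**Remark 4** The following examples, with $n=2$, $v=(1,1)$ and $L\ge1$ arbitrary, explain our assumptions.

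(i) *An upper constraint.* Let $C=\{x\in C_2\mid x_1+x_2\le1\}$, $F(x)=x$ and $g=0$. Then $p=0$ and $q=1$ on $C$.

(ii) *A nonseparable $g$.* Let $C=C_2$, $F(x)=x$ and $g(x)=Lx_1x_2$. At $(1,t)$ and $(t,1)$ we have $p=t$ and $q>Lt$.

(iii) *An upper semicontinuous $F$.* Let $C=\{x\mid x_1+x_2\ge1\}$, $g=0$ and $F_2=1$. Let $F_1(x)=L$ for $x_1\ge1/2$ and $F_1(x)=0$ otherwise. At each point of $C$, either $p=0<q$, or $p=1$ and $q\ge L/2$. □

### 2.2 Bounded growth

Let $Q:=[F(0),F(v)]$, and let $\mathcal P$ be the set of Borel probability measures on $C$ with the weak topology.

**Lemma 5** *If $\Psi:Q\times\mathcal P\to Q$ is continuous, there is a pair $(c,\mu)$ with $c=\Psi(c,\mu)$ and $\mu(S(c))=1$.*

*Proof* By the Fan–Glicksberg theorem [11], a correspondence from a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point if its graph is closed and its values are nonempty and convex. Apply it to

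$$(c,\mu)\mapsto\{\Psi(c,\mu)\}\times\Big\{\mu'\in\mathcal P\ \Big|\ \int\ell(c,y)\,\mu'(dy)=\pi(c)\Big\}.\qquad\square$$

**Theorem 6** *Suppose that (B1)–(B4) hold, and let $d/(d+\sigma)<\beta<1$. Then (MVI) has an $\alpha$-solution with*

$$\alpha=M\,n^{d/(d+\sigma)}(\log_2 2n)^\beta,$$

*where $M$ depends only on $d$, $\sigma$ and $\beta$.*

*Proof* Put

$$K:=n^{1/(d+\sigma)},\qquad\gamma:=\beta/d,\qquad s_0:=K^{1/\gamma},\qquad\xi(s):=\min\{1,s^{-\gamma}\}.$$

Since $\gamma(d+\sigma)>1$, the number $A:=\int_0^\infty\xi(s)^{d+\sigma}ds$ is finite.

*Step 1: a random point.* Given $(c,\mu)\in Q\times\mathcal P$, let $\Pi$ be a Poisson process on $(0,\infty)\times C$ with intensity $ds\otimes\mu$. Define

$$X:=\frac{w(c)}K\ \vee\bigvee_{(s,y)\in\Pi,\ s\le s_0}\xi(s)\,y\ \in[0,v], \tag{3}$$

and $\Psi(c,\mu):=\mathbb E F(X)\in Q$. Conditioning on the number of points gives

$$\Psi(c,\mu)=e^{-s_0}\sum_{k\ge0}\frac1{k!}\int_{(0,s_0]^k\times C^k}F\Big(\frac{w(c)}K\vee\bigvee_{j\le k}\xi(s_j)y^j\Big)\,ds\,d\mu^{\otimes k}.$$

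Each term is continuous in $(c,\mu)$ and the series converges uniformly. So $\Psi$ is continuous.

Fix a pair $(c,\mu)$ given by Lemma 5, and write $w=w(c)$ and $\pi=\pi(c)$. Then $\mathbb EF(X)=c$, and $\mu$-almost every $y$ satisfies $\ell(c,y)=\pi$ and $y\le w$. In particular $\xi(s)y\le w/K$ for $s>s_0$. Hence the restriction $s\le s_0$ in (3) may be removed without changing $X$.

*Step 2: an upper bound for $q(X)$.* By Lemma 2(i),

$$q(X)\le\ell(F(X),w/K)+\sum_{(s,y)\in\Pi,\ s\le s_0}\ell(F(X),\xi(s)y).$$

The first term has expectation $\ell(c,w/K)\le K^{-\sigma}n\pi=K^d\pi$.

For the second term we use the Mecke formula [12, Theorem 4.1]. It states that, for a Poisson process with intensity $\nu$ and a measurable $f\ge0$,

$$\mathbb E\sum_{\omega\in\Pi}f(\omega,\Pi)=\int\mathbb Ef(\omega,\Pi\cup\{\omega\})\,\nu(d\omega).$$

The second term therefore has expectation

$$\int_0^{s_0}\!\!\int_C\mathbb E\,\ell\big(F(X\vee\xi(s)y),\,\xi(s)y\big)\,\mu(dy)\,ds.$$

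For $s\le s_0$ we have $K\xi(s)\ge1$. Since $y\le w\le KX$, it follows that $X\vee\xi(s)y\le K\xi(s)X$. By (1) and Lemma 2, the integrand is at most

$$(K\xi(s))^d\,\xi(s)^\sigma\,\mathbb E\,\ell(F(X),y)=K^d\xi(s)^{d+\sigma}\pi.$$

Consequently

$$\mathbb E\,q(X)\le(1+A)K^d\pi. \tag{4}$$

*Step 3: concentration of $F(X)$.* Let $m$ be a positive integer, and let $X^1,\dots,X^m$ be independent copies of $X$. The union of their Poisson processes has intensity $m\,ds\otimes\mu$. It has the same law as the image of $\Pi$ under $(s,y)\mapsto(s/m,y)$. Since $\xi(s/m)\le m^\gamma\xi(s)$, the vector $X^1\vee\dots\vee X^m$ has the same law as a vector $X'\in[0,v]$ with $X'\le m^\gamma X$. By (1), $F(X')\le m^\beta F(X)$.

Let $D_i(t):=\mathbb P(F_i(X)\le t)$. As $F_i$ is increasing, $F_i(X^1\vee\dots\vee X^m)\ge\max_jF_i(X^j)$. Hence

$$D_i(t)\le\mathbb P\big(F_i(X')\le m^\beta t\big)\le D_i(m^\beta t)^m. \tag{5}$$

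Let $a_i:=\min\{t\mid D_i(t)\ge1/2\}>0$. Taking $t=a_i$ in (5) gives $D_i(m^\beta a_i)\ge2^{-1/m}\ge1-1/m$. For $t\ge a_i$, the choice $m=\lfloor(t/a_i)^{1/\beta}\rfloor$ yields $1-D_i(t)\le2(t/a_i)^{-1/\beta}$. Integrating, we obtain

$$c_i=\mathbb EF_i(X)\le\frac{1+\beta}{1-\beta}\,a_i. \tag{6}$$

Applying (5) with $t<m^{-\beta}a_i$ gives

$$\mathbb P\big(F_i(X)<m^{-\beta}a_i\big)\le2^{-m}. \tag{7}$$

*Step 4: choice of a realization.* Take $m=\lceil\log_24n\rceil$ and $\kappa=m^\beta(1+\beta)/(1-\beta)$. Consider three events.

- The process $\Pi$ has a point with $s\le1$. This fails with probability $1/e$, and it implies $X\in C$ by conormality.
- We have $q(X)\le3(1+A)K^d\pi$. By (4), this fails with probability at most $1/3$.
- We have $c\le\kappa F(X)$. By (6) and (7), this fails with probability at most $n2^{-m}\le1/4$. It implies $\pi\le\kappa p(X)$.

Since $1/e+1/3+1/4<1$, all three events hold for some realization. That realization is a $3(1+A)\kappa K^d$-solution. As $m\le3\log_22n$, the theorem follows. □

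For polynomial mappings a single best reply suffices, and the logarithm disappears.

**Theorem 7** *Suppose that (B1)–(B4) hold, that $d$ is a positive integer, and that every $F_i$ is a polynomial of degree at most $d$ with non-negative coefficients. Then (MVI) has a $3^{d+1}n^{d/(d+\sigma)}$-solution.*

*Proof* Let $K=n^{1/(d+\sigma)}$ and

$$z_i(c,\mu):=\max\Big\{\frac{w_i(c)}K,\ \frac12\Big(\int y_i^d\,\mu(dy)\Big)^{1/d}\Big\}.$$

Apply Lemma 5 with $\Psi(c,\mu)=F(z(c,\mu))$, and write $z$, $w$, $\pi$ for the values at the resulting pair. Let $Y$ have law $\mu$, and put $X:=z\vee Y$. Almost surely, $X\in C$, $Y\le w\le Kz$, and $p(X)\ge p(z)=\pi$.

The $L^d$-norm of $X_i$ is at most $3z_i$. Hölder's inequality, applied to each monomial, gives

$$\mathbb EF(X)\le3^dF(z)=3^dc. \tag{8}$$

We claim that

$$\ell_i(c,z_i)\le K^{-\sigma}\pi+K^{d-\sigma}\,\mathbb E\,\ell_i(c,Y_i). \tag{9}$$

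If $z_i=w_i/K$, this follows from Lemma 2(i). Otherwise $z_i>0$ and $\mathbb E(Y_i/z_i)^d=2^d\ge2$, so

$$\mathbb E\big[(Y_i/z_i)^d\,\mathbf 1_{\{Y_i\ge z_i\}}\big]\ge1.$$

On the event $Y_i\ge z_i$, Lemma 2(i) and $d\ge\sigma$ give

$$(Y_i/z_i)^d\,\ell_i(c,z_i)\le(Y_i/z_i)^{d-\sigma}\ell_i(c,Y_i)\le K^{d-\sigma}\ell_i(c,Y_i).$$

Taking expectations proves (9). Summing over $i$, we get $\ell(c,z)\le2K^d\pi$.

Now (8) and $F(X)\le K^dc$ imply

$$\mathbb E\,q(X)\le\mathbb E\,\ell(F(X),z)+\mathbb E\,\ell(F(X),Y)\le(2\cdot3^d+1)K^d\pi\le3^{d+1}K^d\pi.$$

Some realization of $X$ is therefore the required point. □

The next example shows that the exponent is optimal for all $d$ and $\sigma$. Its mapping $F$ is polynomial when $d$ is an integer.

**Proposition 8** *For all $n\ge1$, $d>0$ and $\sigma\in(0,1]$, there is a problem satisfying (B1)–(B4) in which every $x\in C$ has*

$$q(x)\ge2^{-2-d/\sigma}\,n^{d/(d+\sigma)}\,p(x)>0.$$

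*Proof* Let $\theta=n^{d/(d+\sigma)}$. Take the set $C_n$ in (2) and

$$F_j(x)=x_j^d,\qquad g_j(s)=b_js^\sigma,\qquad b_j=(\theta/j)^{d/\sigma}.$$

Fix $x\in C_n$. Then $q(x)\ge1$. Since $b_n=1/\theta\le1$, the number $p:=p(x)=\min_j(x_j^d+b_j)$ lies in $(0,2]$. Put $k:=\theta(2/p)^{\sigma/d}\ge1$.

If $2k>n=\theta^{1+\sigma/d}$, then $1/p>2^{-1-d/\sigma}\theta$, and the claim follows from $q(x)\ge1$.

If $2k\le n$, at least $k/2$ indices $j$ lie in $[k,2k]$. Each satisfies $2^{-1-d/\sigma}p\le b_j\le p/2$. Hence $x_j^d\ge p/2$, that is, $x_j^\sigma\ge\theta/k$. Therefore

$$q(x)\ge\frac k2\cdot2^{-1-d/\sigma}p\cdot\frac\theta k=2^{-2-d/\sigma}\theta\,p.\qquad\square$$

**Remark 9** In [1], solvability is what makes the optimal value $V=q(v)$ known in advance, so that boxes with an upper bound below $V$ can be discarded. The monotonic optimization problem

$$\max\{\alpha p(x)+t\mid x\in C,\ 0\le t\le V-q(x)\}$$

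has value at least $V$ exactly when an $\alpha$-solution exists. For the values of $\alpha$ obtained above, the same discarding rule is therefore valid without a solvability assumption. □

## 3 Computing approximate solutions

### 3.1 An algorithm for $d<1$

Suppose that (B4) holds with $d<1$, and that $F(0)>0$. If $0\in C$, then $0$ solves (MVI). We exclude this case, so that $p(0)>0$. Put

$$K:=\max\big\{n^{1/(d+\sigma)},\ 8^{1/(\sigma(1-d))}\big\},\qquad\rho:=4^{-1/\sigma}(2K)^{-d}.$$

Then

$$\rho^{-d}\le8^{1/\sigma}K^d\le K,\qquad\max\{\rho(2K)^d,\rho^\sigma\}\le\tfrac14. \tag{10}$$

The inner loop below is a contraction in Thompson's metric [13], a standard tool for order-preserving mappings of degree less than one.

**Algorithm 1** A budget-halving algorithm for (MVI)

**Initialization.** Set $x:=v$ and $\lambda:=q(v)$.

**Step 1.** Compute $y\in S(F(x))$ and $p(x)$. If $p(x)\ge K^\sigma\lambda$, return $x$.

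**Step 2.** Let $T(z):=y\vee\rho x\vee W(F(z),\lambda/2)$. Starting from $z:=x$, replace $z$ by $T(z)$ until $z/2\le T(z)\le2z$.

**Step 3.** Set $x:=T(z)$ and $\lambda:=\lambda/2$, and go to Step 1.

**Theorem 10** *Suppose that (B1)–(B4) hold with $d<1$, that $F(0)>0$, and that $0\notin C$. Then Algorithm 1 returns a $12K^d$-solution after at most $1+\lceil\log_2(q(v)/p(0))\rceil$ executions of Step 1. Each execution of Step 2 evaluates $T$ at most $1+\lceil\ln(2\log_2K)/(1-d)\rceil$ times.*

*Consequently, every problem satisfying (B1)–(B4) with $d<1$ has a $12K^d$-solution. This factor equals $12\,n^{d/(d+\sigma)}$ once $n$ is large enough in terms of $d$ and $\sigma$.*

*Proof* We show that, whenever Step 1 begins,

$$x\in C,\qquad x>0,\qquad W(F(x),\lambda)\le2x,\qquad q(x)\le12K^{d+\sigma}\lambda. \tag{11}$$

This is clear initially. Suppose that (11) holds and that $p(x)<K^\sigma\lambda$. Then $\ell_i(F(x),y_i/K)\le K^{-\sigma}p(x)<\lambda$ for every $i$, so $y\le KW(F(x),\lambda)\le2Kx$.

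If $z\in[0,v]$ and $z\ge\rho x$, then $F(x)\le KF(z)$ by (1) and (10). Lemma 2(ii) gives

$$W(F(z),\lambda/2)\le KW(F(x),\lambda)\le2Kx.$$

Thus all iterates of Step 2 lie in $[\rho x,2Kx]\cap[0,v]$.

For positive vectors, let $\Delta(z,z'):=\max_i|\log_2(z_i/z'_i)|$. By (1) and Lemma 2(ii), $\Delta(T(z),T(z'))\le d\,\Delta(z,z')$. Moreover,

$$\Delta(x,T(x))\le\log_2(4^{1/\sigma}\cdot2K)\le2\log_2K.$$

After $j$ replacements we have $\Delta(z,T(z))\le2d^j\log_2K$. Since $d\le e^{-(1-d)}$, the stated bound for Step 2 follows.

Let $z$ be the final iterate and $x':=T(z)$. Then $x'\ge y\vee\rho x$, so $x'\in C$ and $x'>0$. The stopping rule gives $F(z)\le2F(x')$, and hence

$$W(F(x'),\lambda/2)\le2W(F(z),\lambda/2)\le2x'.$$

We also have $F(x')\le2F(z)$ and $F(x')\le(2K)^dF(x)$. Applying Lemma 2 and (10) to the three terms of $T(z)$, we find

$$q(x')\le(2K)^dp(x)+\tfrac14q(x)+n\lambda\le(2+3+1)K^{d+\sigma}\lambda=12K^{d+\sigma}\,\frac\lambda2.$$

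So (11) holds for $(x',\lambda/2)$.

Since $p(x)\ge p(0)$, the algorithm stops at the latest when $\lambda\le p(0)$. At termination, (11) gives $q(x)\le12K^dp(x)$. The existence assertion follows by the perturbation argument given after Lemma 2. □

An evaluation of $T$ needs one value of $F$ and the solution of $n$ monotone scalar equations. Step 1 is subproblem (16) of [1], which is in general a global optimization problem. Theorem 10 bounds the number of these subproblems, not the cost of solving one.

### 3.2 Hardness for $d>1$

We reduce from the problem Pure-Circuit [9, Definition 1]. An instance consists of nodes and gates, and each node is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes so that the following rules hold.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

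This problem is PPAD-complete [9, Theorem 2.1].

**Theorem 11** *Fix a rational $d>1$. For every integer $\alpha\ge2$, either fixed or given in binary with the input, finding a rational $\alpha$-solution is PPAD-hard. This holds for $g=0$, $C=\{x\in[0,1]^n\mid\sum_ix_i\ge1\}$, and mappings*

$$F_i(x)=\Big(\max\big\{\eta,\ \max_jB_{ij}x_j\big\}\Big)^d$$

*with integers $B_{ij}\ge0$ and a rational $\eta>0$.*

These problems satisfy (B1)–(B4), and their subproblem is trivial, since $p(x)=\min_iF_i(x)$. They have exact solutions because $C$ is convex. As $p$ is positive and continuous, they also have rational $\alpha$-solutions.

*Proof* Fix an odd integer $k$ with $(d-1)k\ge2$. Every coordinate $i$ will have a set $I_i$ of one or two input coordinates and an integer weight $m_i\in[k,2k]$.

An *inverter* is a coordinate with one input and weight $2k$. A *chain* is a sequence of $k+1$ coordinates with weights $k,k+1,\dots,2k$, each being the only input of the next. The first coordinate of a chain also has one input.

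Given a circuit, introduce a coordinate for each node. The output of a NOR gate has weight $2k$, and its inputs are those of the gate. For a PURIFY gate with input $j$, the first output is the last coordinate of a chain fed by $j$. The second output is the last coordinate of an inverter, a chain and another inverter, placed in series and fed by $j$.

Let $n$ be the total number of coordinates and $L:=(\alpha n)^2+1$. Define

$$G_i(x):=\max\Big\{x_i,\ L^{m_i}\max_{j\in I_i}x_j\Big\},\qquad F_i(x):=\max\{1/L,\ G_i(x)\}^d.$$

This construction takes polynomial time.

Let $x$ be an $\alpha$-solution, and write $p(x)=t^d$. Some coordinate of $x$ is at least $1/n$, so $\alpha t^d\ge q(x)\ge n^{-1-d}$. Hence $t\ge1/(\alpha n^2)>1/L$, and therefore $t=\min_iG_i(x)$. Write $x_i=tL^{-a_i}$ with $a_i\in(-\infty,+\infty]$. We claim the following two rules.

(R1) If $a_j>m_i$ for all $j\in I_i$, then $a_i\le0$.

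(R2) If $j\in I_i$ and $m_i-a_j\ge k$, then $a_i>m_i-a_j+1$.

In (R1) we have $L^{m_i}x_j<t\le G_i(x)$ for all $j\in I_i$, which forces $x_i\ge t$. For (R2), combine $x_iG_i(x)^d\le\alpha t^d$ with $G_i(x)\ge tL^{m_i-a_j}$ to get

$$L^{d(m_i-a_j)-a_i}\le\alpha/t<L.$$

Thus $a_i>d(m_i-a_j)-1\ge m_i-a_j+1$.

Give coordinate $i$ the value $1$ if $a_i\le0$, the value $0$ if $a_i>2k$, and $\bot$ otherwise. For rational $x$, this takes only comparisons of rational numbers. By (R1) and (R2), all NOR gates are satisfied, and inverters exchange $0$ and $1$.

Consider a chain coordinate of weight $m$. If its input has $a\le0$, it has $a>m+1$. If its input has $a>m$, it has $a\le0$. A chain has even length. By induction, its last coordinate has value $1$ if the input of the chain has $a\le0$, and value $0$ if that input has $a>k$.

Now consider a PURIFY gate with input $j$. Its first output is $1$ if $a_j\le0$, and $0$ if $a_j>k$. If $a_j\le k$, the first inverter has $a>k$ by (R2), so the second output is $1$. If $a_j>2k$, that inverter has $a\le0$, so the second output is $0$. Hence at least one output is always in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both outputs. All gates are satisfied. □

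## 4 Applications

### 4.1 Capacity reservation for unsplittable traffic

Discrete traffic problems are suggested in [1] as a field of application. Consider a network with $n$ links and any number of shipments, each of which must follow a single path. Let every $v_i$ equal the total demand. Let $C$ be the set of capacity vectors $x\in[0,v]$ that accommodate at least one routing. This set is closed and conormal, and in general not convex.

Let $F_i(x)$ be the unit price of capacity on link $i$, which may depend on all links, and let $g=0$. An $\alpha$-solution is a reservation whose bill is at most $\alpha$ times the cost of the cheapest routing, at the prices that the reservation itself induces.

For polynomial prices of degree four with non-negative coefficients, Theorem 7 gives $\alpha=O(n^{4/5})$, whatever the number of shipments. Proposition 8, with its linear $g$ absorbed into $F$, shows that this order is needed already for one shipment and $n$ parallel links. Idle capacity cannot be avoided: with $n\ge2$ parallel links and $F_j(x)=x_j^4$, every minimal point of $C$ has $p=0<q$. For positive prices satisfying (B4) with $d<1$, Step 1 of Algorithm 1 consists of shortest path computations.

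### 4.2 Affine mappings with concave costs

Let $F(x)=Px$, where $P$ is any non-negative matrix, and let $C$ satisfy (B1). If $g_j(s)=b_js^\sigma$ with $b_j\ge0$, Theorem 7 gives a $9\,n^{1/(1+\sigma)}$-solution.

Inequality (20) of [1], which is associated there with the Bertrand model, has a mapping of this form and costs $g_j(s)=b_js-a_js^2$ with $b_j>2a_jv_j\ge0$. Suppose that its feasible set satisfies (B1). The linear function $\hat g(x)=\sum_jb_jx_j$ satisfies $g\le\hat g\le2g$ on $[0,v]$. Hence an $\alpha$-solution for $\hat g$ is a $2\alpha$-solution for $g$. By Theorems 3 and 7, this inequality has a $\min\{n,18\sqrt n\}$-solution, whether or not it is solvable.

## 5 Conclusion

On conormal sets, with continuous data and separable costs, a monotonic mixed variational inequality is always solvable up to the sharp factor $n$. Under the growth condition (B4), the optimal exponent of $n$ is $d/(d+\sigma)$. This exponent varies continuously with $d$, but the computational picture changes at $d=1$. Below this value, for positive $F$, the optimal order is reached with logarithmically many subproblems. Above it, every factor is PPAD-hard.

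Two points remain open. For non-polynomial mappings with $d\ge1$, we do not know whether a logarithmic factor is needed in Theorem 6. The borderline case $d=1$ is covered by neither Theorem 10 nor Theorem 11.
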